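# A SHORT PROOF OF THE LOSSLESSNESS OF THE S-PROCEDURE WITH TWO CONSTRAINTS IN A COMPLEX SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$, $G_1$, $G_2$ be quadratic functionals, not necessarily homogeneous, on a complex linear space of any dimension. Suppose that $F\geqslant 0$ under two regular constraints, each of the form $G_j\geqslant 0$ or $G_j=0$. If both are equalities, suppose also that $G_1$ or $G_2$ is nonlinear. A theorem of Fradkov and Jakubovič then gives multipliers $\tau_1,\tau_2$, nonnegative for the inequalities, such that $F-\tau_1G_1-\tau_2G_2\geqslant 0$ everywhere. We prove this theorem for all types of constraints at once. The proof solves one linear and one quadratic equation and then separates two convex sets in $\mathbf R^3$. It uses neither homogenization nor any theorem on the range of Hermitian forms.

Bibliography: 13 titles.

## Introduction

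The question treated here is that of [1] and [2]. Let $F,G_1,\dots,G_m$ be real functions on a set $X$, and let $I\subseteq\{1,\dots,m\}$. We call $x\in X$ *feasible* if

$$G_j(x)\geqslant 0\quad (j\in I),\qquad G_j(x)=0\quad (j\notin I). \tag{0.1}$$

Write $T=\{\tau\in\mathbf R^m:\tau_j\geqslant 0\text{ for }j\in I\}$ and $S(x,\tau)=F(x)-\sum_j\tau_jG_j(x)$. We compare two assertions:

$$F(x)\geqslant 0\ \text{ for every feasible } x, \tag{0.2}$$

$$\exists\,\tau\in T:\quad S(x,\tau)\geqslant 0\quad\forall x\in X. \tag{0.3}$$

The second always implies the first. The S-procedure is called *lossless* when the converse holds too.

The main result of Fradkov and Jakubovič [1, Theorem 2.2] is losslessness for quadratic functionals on a complex linear space with two regular constraints, not both linear if both are equalities. Their proof has three stages.

1. The joint range of three Hermitian forms is shown to be convex, by a connectedness argument and a lemma from [2].
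2. Separation gives the result for forms.
3. Functionals on $X$ are replaced by forms on $X\times\mathbf C$, and the points $(x,0)$ are treated by approximation. This stage is written out for two inequalities and left to the reader in the other cases.

Shorter arguments for the first stage are now known. One is the rank-one decomposition of Huang and Zhang [3] (see also [4]). Another projects a sphere or the boundary of a Lorentz cone (cf. [5] and [6, §4]). Both concern forms, so the third stage remains. For inequalities that stage is easy. For equalities it is where nonlinearity must be used, and even for one real equality Xia, Wang and Sheu [7, Theorem 3] need a division into five cases.

In §1 we replace the first and third stages by a single computation on a complex line (Lemma 1.1). Two equalities require only one more application of the same lemma. In §2 the results of [1] on forms and on one constraint are obtained as consequences, and §3 gives the duality relations.

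Several ingredients come from earlier work.

- The closest is that of Flores-Bazán and Opazo [8] on two real quadratic functions. Identity (1.3) below appears there as formula (11), and their Lemma 4.2(b3) is the real, planar counterpart of Lemma 1.1. Nguyen [9] also treats two real functions by restriction to lines.
- Testing convexity by invariance under the values of the quadratic part is, as I recall it, an idea of Ramana and Goldman [10].
- Choosing a phase from a linear equation and then a modulus from a quadratic one is the device of [3].
- Adding a cone to the range before separating is standard; see [11].

What I have not found elsewhere is Lemma 1.1 for three nonhomogeneous functionals, and its repeated use, which disposes of the equalities.

The only outside result we use is the separation theorem [12, Theorem 11.3]: *for disjoint nonempty convex sets $C,N\subset\mathbf R^n$ there is a linear function $\ell\neq0$ with $\ell(z)\geqslant\ell(w)$ for all $z\in C$, $w\in N$.*

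## §1. Losslessness for quadratic functionals (two constraints)

**DEFINITION.** A *quadratic functional* on a complex linear space $X$ is a function $B(x,x)+\operatorname{Re}b(x)+c$. Here $B$ is linear in its first argument, $B(y,x)=\overline{B(x,y)}$, $b$ is linear, and $c$ is real. The Hermitian form $B(x,x)$ is its *quadratic part*. The functional is *nonlinear* if this part is not identically zero.

Let $\varphi:X\to\mathbf R^3$ have quadratic functionals as its coordinates, and let $A:X\to\mathbf R^3$ consist of their quadratic parts. For fixed $x,d\in X$, expansion gives

$$\varphi(x+\zeta d)=\varphi(x)+L(\zeta)+|\zeta|^2A(d),\qquad \zeta\in\mathbf C, \tag{1.1}$$

where $L:\mathbf C\to\mathbf R^3$ is real-linear. We write $\mathbf R_+=[0,\infty)$.

**LEMMA 1.1.** *If $A(d)$ and $v\in\mathbf R^3$ are linearly independent, then $\varphi(x)+A(d)\in\varphi(X)+\mathbf R_+v$ for every $x\in X$.*

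**PROOF.** The condition that $L(\omega)$ lie in the plane spanned by $A(d)$ and $v$ is one homogeneous real linear equation in $\operatorname{Re}\omega$ and $\operatorname{Im}\omega$. It therefore has a solution with $|\omega|=1$. Replacing $\omega$ by $-\omega$ if necessary, we have $L(\omega)=sA(d)-\mu v$ with $s\in\mathbf R$ and $\mu\geqslant0$. Let $r$ be the positive root of $r^2+sr=1$. Then (1.1) gives

$$\varphi(x+r\omega d)+r\mu v=\varphi(x)+(r^2+sr)A(d)=\varphi(x)+A(d).\qquad\blacksquare$$

As in [1], the constraints (0.1) are called *regular* if, for every choice of signs $\varepsilon_j=\pm1$ with $\varepsilon_j=1$ for $j\in I$, some $x$ satisfies $\varepsilon_jG_j(x)>0$ for all $j$. For inequalities alone this is Slater's condition. Given $\tau\in T$, we may match the signs $\varepsilon_j$ to those of $\tau_j$. Hence regularity implies

$$\forall\,\tau\in T\setminus\{0\}\quad\exists\,x\in X:\quad \sum_j\tau_jG_j(x)>0. \tag{1.2}$$

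**THEOREM 1.1.** *Let $F,G_1,G_2$ be quadratic functionals on a complex linear space $X$, and let the constraints* (0.1) *be regular. If both constraints are equalities, assume that $G_1$ or $G_2$ is nonlinear. Then* (0.2) *implies* (0.3).

**PROOF.** Put $\varphi=(F,G_1,G_2)$, and let $e_0,e_1,e_2$ be the standard basis of $\mathbf R^3$. Let $K$ be the convex cone of nonnegative combinations of $e_0$ and the vectors $-e_j$, $j\in I$. We first show that $C=\varphi(X)+K$ is convex.

Call $v$ a *direction* of $C$ if $C+\mathbf R_+v\subseteq C$. Every vector of $K$ is a direction. Since $tA(d)=A(\sqrt t\,d)$ for $t>0$, Lemma 1.1 yields the rule

$$\textit{if } v \textit{ is a direction and } A(d),\,v \textit{ are linearly independent, then } A(d) \textit{ is a direction.}\tag{$*$}$$

Besides $e_0$, there is a direction $v\notin\mathbf Re_0$. If some $j$ belongs to $I$, take $v=-e_j$. Otherwise nonlinearity gives a vector $v=A(u)\notin\mathbf Re_0$, which is a direction by $(*)$ applied with $e_0$.

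A nonzero vector cannot be parallel to both $e_0$ and $v$. So, by $(*)$, every $A(d)$ is a direction. Now for $x,y\in X$ and $0\leqslant t\leqslant1$, formula (1.1) with $d=y-x$ gives

$$(1-t)\varphi(x)+t\varphi(y)=\varphi(x+td)+t(1-t)A(d)\in C. \tag{1.3}$$

Since $K$ is convex and $C+K\subseteq C$, the set $C$ is convex.

Condition (0.2) says that $C$ misses the ray $\{-te_0:t>0\}$. Separating these two sets, we obtain a nonzero function $\ell(z)=\tau_0z_0-\tau_1z_1-\tau_2z_2$ that is nonnegative on $C$. Since $K$ is a cone, $\ell\geqslant0$ on $K$, that is, $\tau_0\geqslant0$ and $(\tau_1,\tau_2)\in T$. Since $\varphi(X)\subseteq C$,

$$\tau_0F(x)-\tau_1G_1(x)-\tau_2G_2(x)\geqslant0\quad\forall x\in X .$$

By (1.2), $\tau_0\neq0$. Division by $\tau_0$ gives (0.3). $\blacksquare$

**REMARK.** Regularity and nonlinearity cannot be omitted, and a third constraint cannot be allowed. In each of the following examples $X=\mathbf C$, (0.2) holds, and (0.3) fails.

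- *Without regularity:* $F=\operatorname{Re}x$, with $G_1=G_2=-|x|^2\geqslant0$.
- *With two linear equalities:* $F=-|x|^2$, with $\operatorname{Re}x=\operatorname{Im}x=0$.
- *With three regular inequalities:* $F=1-|x|^2$, with $\operatorname{Re}x\geqslant0$, $\operatorname{Im}x\geqslant0$ and $1-\operatorname{Re}x-\operatorname{Im}x\geqslant0$.

## §2. Consequences for Hermitian forms and for one constraint

A Hermitian form that occurs in a regular constraint is not identically zero, and so is nonlinear. Thus Theorem 1.1 contains Theorems 1.1 and 1.2 of [1]. The convexity statement from which [1] starts was not needed above, but it too follows from Lemma 1.1.

**THEOREM 2.1** [1, Lemma 1.1]**.** *If $X$ is a complex linear space and the coordinates of $\varphi:X\to\mathbf R^3$ are Hermitian forms, then $\varphi(X)$ is convex.*

**PROOF.** Here $\varphi=A$, and $\varphi(X)$ is closed under multiplication by nonnegative numbers. It therefore suffices to show that $p=\varphi(x)+\varphi(d)$ lies in $\varphi(X)$. If $\varphi(x)$ and $\varphi(d)$ are linearly dependent, then $p$ is a nonnegative multiple of one of them. Otherwise Lemma 1.1 with $v=-p$ gives $p=\varphi(y)-\lambda p$ with $\lambda\geqslant0$. Hence $p=\varphi(y/\sqrt{1+\lambda})$. $\blacksquare$

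On a real linear space, a quadratic functional is defined as in §1, with $B$ a real symmetric bilinear form.

**THEOREM 2.2** [1, Theorem 2.1]**.** *Let $F,G_1$ be quadratic functionals on a real or complex linear space, and let the constraint $G_1\geqslant0$ or $G_1=0$ be regular. For an equality on a real space, assume that $G_1$ is nonlinear. Then the S-procedure is lossless.*

**PROOF.** In the complex case, adjoin the constraint $G_2\geqslant0$ with $G_2\equiv1$. Theorem 1.1 gives $F-\tau_1G_1\geqslant\tau_2\geqslant0$.

In the real case, take $\varphi=(F,G_1):X\to\mathbf R^2$ and $\zeta\in\mathbf R$ in §1. In Lemma 1.1 the vectors $A(d)$ and $v$ now span the whole space, so $\omega=\pm1$ serves. The rest of §1 is unchanged, with $G_2$, $e_2$ and $\tau_2$ deleted. $\blacksquare$

## §3. Duality relations in nonconvex quadratic programming

The passage from losslessness to duality is that of [1, §3]. Beck and Eldar [13] study the complex problem with two inequalities further.

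**THEOREM 3.1.** *Under the assumptions of Theorem* 1.1 *or Theorem* 2.2,

$$\inf\{F(x):x\text{ feasible}\}=\max_{\tau\in T}\ \inf_{x\in X}S(x,\tau), \tag{3.1}$$

*where both sides may equal $-\infty$.*

**PROOF.** Feasible points exist. Otherwise losslessness for the constant functional $-1$ would give $\tau\in T$ with $\sum_j\tau_jG_j\leqslant-1$ on $X$, contrary to (1.2). So the left side $l$ of (3.1) is less than $+\infty$.

For $\tau\in T$ and feasible $x$ we have $S(x,\tau)\leqslant F(x)$. Hence $\inf_xS(x,\tau)\leqslant l$, which settles the case $l=-\infty$. If $l$ is finite, losslessness for $F-l$ gives $\tau\in T$ with $S(x,\tau)\geqslant l$ for all $x$. $\blacksquare$
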